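# Entanglement in random pure states: Singularities and closed forms of the spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of Schmidt eigenvalues of a random pure state is a polynomial in the unitary and symplectic classes, but has a singularity at $1/2$ in the orthogonal class. We determine what happens for every Dyson index $\beta>0$ and all dimensions $M\ge N\ge2$. Let $q$ be the denominator of $\beta/2$, with $q=\infty$ for irrational $\beta$. Inside $(0,1)$ the density is singular exactly at the points $1/k$ with $2\le k\le\min(N,q)$, and we find the exponents and amplitudes. For the ordinary Wishart-Laguerre ensemble, $\min(N,q)$ is the least order of a homogeneous linear differential equation with rational coefficients satisfied by the density. We list all cases in which this second density has a closed form in the sense of Liouville. For $N\ge3$ they are the integer values of $\beta$ and two exceptional families, with $q=3$ and $q=4$.

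## 1. Introduction

Random pure states are the standard model of typical entanglement in a bipartite system [1, 2]. Their Schmidt eigenvalues form a fixed trace Wishart-Laguerre ensemble. The Dyson index $\beta$ equals 1, 2 or 4 for real, complex or quaternion amplitudes, and bidiagonal matrix models realize every $\beta>0$ [3].

The spectral density was found for $\beta=2$ in [4], and for $\beta=1$ with even $N$ in [5]. Kumar and Pandey [6] gave closed expressions for all three classes. Their formula for $\beta=1$ contains a step function $\Theta(1/2-\lambda)$, which is absent for $\beta=2,4$. No step occurs at $1/3,1/4,\dots$, although the distribution of the largest Schmidt eigenvalue is non-analytic at such points [7]. The orthogonal formulas also depend on the parity of $N$.

Less is known for other $\beta$. When $\beta$ and the Laguerre exponent are integers, Forrester and Kumar [8] express the distributions of the ordered eigenvalues through up to $N$ exponentials, or up to $N$ steps at fixed trace. They note that for even $\beta$ only one exponential survives in the total density. For all $\beta$ the Wishart-Laguerre density satisfies a linear system of size $N$, which goes back to Davis [9]. Scalar equations are known for even $\beta$ and the dual values $4/\beta$ [11]; see [12] for the fixed trace unitary case. The work closest to ours is that of Forrester and Rains [10]. They computed the monodromy of the Jacobi version of the system and observed that it reduces at rational $\beta$; see also [13].

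We ask where the steps lie for general $\beta$, and for which $\beta$ closed expressions exist. Both answers depend on the denominator of $\beta/2$. We locate all interior singularities of the Schmidt density, and those of the correlation functions at distinct arguments. We also classify the closed forms of the Wishart-Laguerre density, and show that the shape of the orthogonal formula in [6] persists for every odd $\beta$.

The contour method we use descends from Dotsenko and Fateev [14], and the vanishing of its phase factors at rational coupling is familiar from conformal field theory [15]. The use of Stokes multipliers to decide solvability follows Ramis; see [16].

Section 2 treats the Wishart-Laguerre ensemble. Section 3 recalls the bipartite setting, and section 4 gives the results for Schmidt eigenvalues. Section 5 concludes. The proofs are in the appendices.

## 2. Wishart-Laguerre ensemble

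### 2.1. Joint probability density of eigenvalues

Throughout, $\beta>0$, $N\ge2$ is an integer, and $M>N-1$ is real unless stated otherwise. Put
$$\theta=\beta/2,\qquad \alpha=\theta(M-N+1),\qquad D=\theta MN .$$
The joint probability density (jpd) of the eigenvalues $x_j>0$ is
$$P(\{x\})=\frac{|\Delta(x)|^\beta}{N!\,S_N(\alpha)}\prod_{j=1}^N x_j^{\alpha-1}e^{-x_j}.\tag{1}$$
Here $\Delta(x)=\prod_{i<j}(x_j-x_i)$, $S_0=1$, and by Selberg's integral [17]
$$S_n(b)=\int_{0<y_1<\dots<y_n}\Delta(y)^\beta\prod_j y_j^{b-1}e^{-y_j}\,dy=\prod_{j=1}^n\frac{\Gamma(j\theta)\,\Gamma(b+(j-1)\theta)}{\Gamma(\theta)}.\tag{2}$$

Let $q$ be the least positive integer with $q\theta\in\mathbb Z$, and let $q=\infty$ if there is none. Thus $q=1$ for even $\beta$ and $q=2$ for odd $\beta$. We write
$$L=\min(N,q).$$

### 2.2. Closed forms of the spectral density

Scaling the integrated eigenvalues by $x$, the level density becomes
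$$R_1(x)=\frac{x^{D-1}e^{-x}}{S_N(\alpha)}\,I(x),\qquad I(x)=\int_{0<z_1<\dots<z_{N-1}}\Delta(z)^\beta\prod_j z_j^{\alpha-1}|1-z_j|^\beta e^{-xz_j}\,dz.\tag{3}$$
Appendix A gives the exact decomposition
$$I(x)=\sum_{k=1}^N a_kF_k^{(0)}(x),\qquad a_k=\prod_{l=1}^{k-1}\big(1-e^{-i\pi\beta l}\big).\tag{4}$$
The $k$th term describes $k$ eigenvalues gathered at $x$ and $N-k$ at the origin. For large $x$ the function $F_k^{(0)}$ is asymptotic to a positive multiple of $x^{-\gamma_k}e^{-(k-1)x}$, where
$$\gamma_k=\theta(M-k)(N-k)+(k-1)(\theta k+1).\tag{5}$$
The key point is that $a_k\ne0$ exactly when $k\le q$.

We say that a function has a *closed form* if it is Liouvillian. This means that it can be built from rational functions by finitely many algebraic operations, exponentials and indefinite integrals. Laguerre polynomials, arbitrary powers, and incomplete gamma and beta functions are Liouvillian. A generic hypergeometric function is not.

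**Theorem 1.**

(a) *The least order of a non-zero homogeneous linear differential equation with rational coefficients satisfied by $R_1$ is $L$. The same holds with algebraic coefficients.*

(b) *$R_1$ has a closed form if and only if*
$$\theta(M-k)\in\mathbb Z\quad\text{or}\quad\theta(N-k)\in\mathbb Z\qquad\text{for each integer }1\le k\le\min(N-1,q-2).\tag{6}$$

Part (a) puts no bound on the degrees of the coefficients. This is why the order can be lower than in [11].

**Corollary.** *For integers $M\ge N\ge2$, $R_1$ has a closed form exactly in the following cases:*

1. *$\beta$ is an integer;*
2. *$q=3$ (so $\beta=\frac23,\frac43,\frac83,\dots$), and $M\equiv1$ or $N\equiv1\pmod3$;*
3. *$q=4$ (so $\beta=\frac12,\frac32,\frac52,\dots$), and $\{M,N\}\equiv\{1,2\}\pmod4$;*
4. *$N=2$, $\beta$ is rational, and $M\equiv1\pmod q$.*

To see this, put $K=\min(N-1,q-2)$. Condition (6) says that each of $1,\dots,K$ is congruent to $M$ or $N$ modulo $q$, where congruence means equality if $q=\infty$. These residues are distinct, so $K\le2$. The possibilities $K=q-2\le2$ give the first three cases. If $K=N-1$, none of the residues is that of $N$. This forces $K=1$ and gives the last case.

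For even $\beta$ one has $R_1(x)=x^{\alpha-1}e^{-x}p(x)$, with the polynomial
$$p(x)=\frac1{S_N(\alpha)}\int_{0<y_1<\dots<y_{N-1}}\Delta(y)^\beta\prod_j(x-y_j)^\beta y_j^{\alpha-1}e^{-y_j}\,dy.\tag{7}$$
For odd $\beta$ the same polynomial appears, together with at most one incomplete gamma function $\Gamma(\alpha,x)=\int_x^\infty y^{\alpha-1}e^{-y}dy$.

**Theorem 2.** *Let $\beta$ be an odd integer. Put $\epsilon=1$ for even $N$ and $\epsilon=0$ for odd $N$. There is a polynomial $\tilde p$ such that*
$$R_1(x)=x^{\alpha-1}e^{-x}p(x)\Big[1-2\epsilon\,\frac{\Gamma(\alpha,x)}{\Gamma(\alpha)}\Big]+x^{2\alpha-1}e^{-2x}\tilde p(x).\tag{8}$$

For $\beta=1$ this is the structure of the even and odd formulas in [6].

## 3. Bipartite system

A pure state of two subsystems of dimensions $N\le M$ is specified by an $N\times M$ matrix $G$ with $\operatorname{tr}GG^\dagger=1$. Its Schmidt eigenvalues are the eigenvalues of $GG^\dagger$. For a random pure state, $G$ is uniformly distributed on the real, complex or quaternion unit sphere.

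The ordered spectra fill a simplex with vertices $(1/k,\dots,1/k,0,\dots,0)$, $1\le k\le N$. These vertices are the maximally entangled states of Schmidt rank $k$. The next section shows that only ranks $k\le q$ leave a singularity in the spectral density.

## 4. Fixed trace Wishart-Laguerre ensembles

### 4.1. Joint probability density of Schmidt eigenvalues

The jpd is [2, 6]
$$\mathcal P(\{\lambda\})=\frac{\Gamma(D)}{N!\,S_N(\alpha)}\,\delta\Big(\sum_j\lambda_j-1\Big)|\Delta(\lambda)|^\beta\prod_{j=1}^N\lambda_j^{\alpha-1}.\tag{9}$$
We use it for all the parameters of section 2.1. Its correlation functions are
$$\mathcal R_r(\lambda_1,\dots,\lambda_r)=\frac{N!}{(N-r)!}\int\mathcal P\,d\lambda_{r+1}\cdots d\lambda_N .$$
The scaling used in (3) gives
$$\mathcal R_1(\lambda)=\frac{\Gamma(D)}{S_N(\alpha)}\,\lambda^{D-2}\,g\Big(\frac1\lambda-1\Big),\qquad\text{where}\quad I(x)=\int_0^\infty e^{-xt}g(t)\,dt.\tag{10}$$

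### 4.2. Singularities of the spectral density

For $\gamma>1$ and real $\varphi$ define
$$\Phi_{\gamma,\varphi}(u)=\begin{cases}|u|^{\gamma-1}\,\dfrac{\sin(\varphi+\pi\gamma)\,\Theta(u)-\sin\varphi\;\Theta(-u)}{\sin\pi\gamma},&\gamma\notin\mathbb Z,\\[3mm] u^{\gamma-1}\Big[\cos\varphi\;\Theta(u)+\dfrac{\sin\varphi}{\pi}\ln|u|\Big],&\gamma\in\mathbb Z.\end{cases}\tag{11}$$
In neither line can both coefficients vanish. Hence $\Phi_{\gamma,\varphi}$ is never $C^\infty$ at $0$.

**Theorem 3.** *The density $\mathcal R_1$ is real analytic on $(0,1)$ except at the points $1/k$ with $2\le k\le L$, where it is not $C^\infty$. Near such a point, with $u=1/\lambda-k$,*
$$\mathcal R_1(\lambda)=f_k(u)+h_k(u)\,\Phi_{\gamma_k,\varphi_k}(u),\qquad\varphi_k=\frac\pi2(k-1)(1-\theta k).\tag{12}$$
*The functions $f_k$ and $h_k$ are analytic at $0$, and*
$$h_k(0)=\frac{\Gamma(D)\,S_{N-k}(\alpha)\,S_{k-1}(\beta+1)}{k^{D-2}\,\Gamma(\gamma_k)\,S_N(\alpha)}\prod_{l=1}^{k-1}2\sin\pi\theta l.\tag{13}$$

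Every odd $\beta$ therefore gives a single interior singularity, at $1/2$. For $\beta=1$ its leading term is a positive multiple of
$$(1-2\lambda)^{1+(M-2)(N-2)/2}\,\Theta(1-2\lambda).$$
For $\beta=2/3$ and $N\ge3$ the singular points are $1/2$ and $1/3$. For irrational $\beta$ all of $1/2,\dots,1/N$ are singular.

The bound $q$ also applies separately to each argument of a correlation function.

**Theorem 4.** *Let $1\le r<N$, and consider the region $0<\lambda_1<\dots<\lambda_r$, $\sum_h\lambda_h<1$. There $\mathcal R_r$ is real analytic off the hyperplanes*
$$k_1\lambda_1+\dots+k_r\lambda_r=1,\qquad k_h\in\mathbb Z,\quad1\le k_h\le q,\quad\sum_hk_h\le N.\tag{14}$$
*It is not $C^\infty$ in any neighbourhood of a point of the region lying on one of them.*

### 4.3. Closed forms of the spectral density

We say that $\mathcal R_1$ has a closed form if it is Liouvillian on each interval between consecutive singular points or endpoints.

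**Theorem 5.** *$\mathcal R_1$ has a closed form for all integers $M\ge N\ge2$ if and only if $\beta$ is an integer. For non-integer $\beta$ this fails already at $N=3$, with $M=q$ if $\beta$ is rational and $M=3$ otherwise.*

## 5. Conclusion

The single step in the orthogonal Schmidt density reflects the fact that $\beta/2$ has denominator 2. In general, $\min(N,q)$ determines both the interior singular points of the Schmidt density and the least order of a differential equation for the Wishart-Laguerre density. Closed forms exist in all dimensions precisely for integer $\beta$.

For the ordinary ensemble we have also decided the closed form question in each individual dimension. We have not done so at fixed trace. The list there must be different, since $N=2$ is then elementary for every $\beta$.

## Appendix A. Contour deformation

Fix $n\ge1$, points $0=c_0<c_1<\dots<c_r$ with $r\ge1$, and exponents $b_0,\dots,b_r>0$. For $\operatorname{Re}x>0$ put
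$$I(x;\zeta)=\int_{0<z_1<\dots<z_n}\zeta^{\#\{j:\,z_j>c_r\}}\,e^{-x\sum z_j}\,\Delta(z)^\beta\prod_{j,h}|z_j-c_h|^{b_h-1}\,dz.\tag{A.1}$$

Let $\mathbf m=(m_0,\dots,m_r)$ be non-negative integers with sum $n$. Attach variables $0<v_{h,1}<\dots<v_{h,m_h}$ to $c_h$, and set
$$w(v)=\prod_h\Big[\Delta(v_{h,\cdot})^\beta\prod_lv_{h,l}^{b_h-1}\Big].$$
The measure $w(v)\,dv$ is homogeneous of degree $\gamma_{\mathbf m}=\sum_h[m_hb_h+\theta m_h(m_h-1)]$. With principal powers, define
$$K_{\mathbf m}(v)=\prod_{h<h'}\Big[\prod_l(c_{h'}-c_h-v_{h,l})^{b_{h'}-1}\prod_{l'}(c_{h'}-c_h+v_{h',l'})^{b_h-1}\prod_{l,l'}(c_{h'}-c_h+v_{h',l'}-v_{h,l})^\beta\Big],$$
$$H_{\mathbf m}(s)=\int\delta\Big(1-\sum v_{h,l}\Big)\,w(v)\,K_{\mathbf m}(sv)\,dv.$$

Each base in $K_{\mathbf m}(sv)$ has the form $d+s\ell$ with $d>0$ and $-1\le\ell\le1$, and $|d+s\ell|\ge d\,|\sin\arg s|$. So $H_{\mathbf m}$ is holomorphic near $0$ and in the open upper and lower half-planes. It grows at most polynomially in closed subsectors of these half-planes. By (2),
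$$H_{\mathbf m}(0)=\frac{K_{\mathbf m}(0)}{\Gamma(\gamma_{\mathbf m})}\prod_hS_{m_h}(b_h)>0.\tag{A.2}$$

For $\nu=-1,0,1$ define
$$F^{(\nu)}_{\mathbf m}(x)=e^{-x\,\mathbf m\cdot\mathbf c}\int_0^{e^{i\phi}\infty}e^{-xs}s^{\gamma_{\mathbf m}-1}H_{\mathbf m}(s)\,ds,\tag{A.3}$$
where $\arg s=\phi\in(\nu\pi,(\nu+1)\pi)$ and $|\phi+\arg x|<\pi/2$. As $\phi$ varies, this gives a holomorphic function on the sector
$$\Sigma_\nu:\quad-(\nu+\tfrac32)\pi<\arg x<-(\nu-\tfrac12)\pi$$
of the Riemann surface of the logarithm. In closed subsectors, the integral in (A.3) and its derivatives are bounded by powers of $|x|$ at $0$ and at $\infty$. By Watson's lemma the integral is asymptotic to $\Gamma(\gamma_{\mathbf m})H_{\mathbf m}(0)x^{-\gamma_{\mathbf m}}$, so it is not identically zero.

Finally, let
$$A_m^\pm(\zeta;b)=\prod_{l=0}^{m-1}\big(\zeta+e^{\mp i\pi(b+\beta l)}\big).$$

**Lemma 1.** *For $|\arg x|<\pi/2$,*
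$$I(x;\zeta)=\sum_{\mathbf m}A^+_{m_r}(\zeta;b_r)\prod_{h=1}^{r-1}A^+_{m_h}(1;b_h)\;F^{(0)}_{\mathbf m}(x).\tag{A.4}$$
*The same holds with $A^-$ and $F^{(-1)}$ in place of $A^+$ and $F^{(0)}$.*

*Proof.* By analytic continuation and complex conjugation, it suffices to prove (A.4) for $\operatorname{Im}x<0$.

Let $\rho(y)$ be the distance from $y$ to $\{c_0,\dots,c_r\}$. For $-1<\eta<1$, the map $z=y+\eta\rho(y)$ is an increasing bijection of $[0,\infty)$ that fixes each $c_h$. Substitute it in (A.1), writing $|z-c_h|=\operatorname{sgn}(y-c_h)(z-c_h)$.

Every base of a power now equals its value at $\eta=0$ times $1+\eta\kappa$, for some $\kappa\in[-1,1]$ independent of $\eta$. With principal powers, the transformed integral therefore converges locally uniformly on the convex domain
$$|\operatorname{Re}\eta|<1,\qquad\operatorname{Re}[x(1+\eta)]>0,$$
and is holomorphic there. It is constant for real $\eta$, hence constant throughout. We may thus take $\eta=iT$ with any $T>0$.

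Group the variables by their nearest point $c_h$, and write them as $y=c_h+\sigma_{h,l}v_{h,l}/T$. Here $v_{h,l}$ increases with $l$ and $\sigma_{h,l}=\pm1$, with only $+1$ allowed for $h=0$. As $T\to\infty$ we have $z\to c_h+iv_{h,l}$. The variable $(h,l)$, with sign $\sigma$, contributes in the limit:

- $i\sigma\,dv_{h,l}$ from the Jacobian;
- $(i\sigma v_{h,l})^{b_h-1}$ from the point $c_h$;
- $(i\sigma(v_{h,l}-v_{h,l'}))^\beta$ from each $l'<l$, because the sign of the farther variable decides which of the two lies to the right.

The other powers tend to $K_{\mathbf m}(iv)$, which does not depend on the signs. For $T\ge1$ the integrand is bounded by a fixed polynomial times $\prod v_{h,l}^{b_h-1}e^{v_{h,l}\operatorname{Im}x}$, so dominated convergence applies.

The total phase of the variable $(h,l)$ is $\exp[i\pi\sigma(b_h+\beta(l-1))/2]$. It carries an extra factor $\zeta$ when $h=r$ and $\sigma=1$. Summing over the signs gives $e^{i\pi\gamma_{\mathbf m}/2}$ times the coefficient in (A.4). This phase, multiplied by the remaining integral, is (A.3) with $\phi=\pi/2$. ∎

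Now take $n=N-1$, $\mathbf c=(0,1)$ and $\mathbf b=(\alpha,\beta+1)$, and use the index $k$ for $\mathbf m=(N-k,k-1)$. Then $\gamma_{\mathbf m}=\gamma_k$ and $A^+_{k-1}(1;\beta+1)=a_k$, which proves (4).

## Appendix B. Relations between the functions $F_k^{(\nu)}$

Assume $\theta\notin\mathbb Z$. Expand one family of monic polynomials in the other:
$$A_j^-(\zeta;b)=\sum_{l\le j}C_{lj}(b)\,A_l^+(\zeta;b),\qquad C_{jj}=1.$$
Comparing subleading coefficients gives
$$C_{m-1,m}(b)=2i\sum_{l=0}^{m-1}\sin\pi(b+\beta l)=2i\,\frac{\sin\pi\theta m\;\sin\pi(b+\theta(m-1))}{\sin\pi\theta}.\tag{B.1}$$

**Lemma 2.** *Suppose $C_{m-1,m}(b)=0$ and $l<m\le j$. If $j-l<q$, or if $b=\beta+1$, then $C_{lj}(b)=0$.*

*Proof.* If $b+\theta(m-1)\in\mathbb Z$, reversing the order of the factors shows that $A_m^+=A_m^-$. Otherwise $q$ divides $m$, and
$$A_m^\pm=\big(\zeta^q-(-e^{\mp i\pi b})^q\big)^{m/q}.$$
These two polynomials differ by one of degree at most $m-q$, and they coincide if $b=\beta+1$.

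Now $A_m^-$ divides $A_j^-$. So $A_j^-$ is a multiple of $A_m^+$ plus a remainder that is zero or has degree at most $j-q<l$. The multiple involves only $A_m^+,\dots,A_j^+$, and the remainder does not involve $A_l^+$. ∎

Equating coefficients of $A^+_{k-1}(\zeta;\beta+1)$ in the two versions of (A.4) gives, on $\Sigma_0\cap\Sigma_{-1}$,
$$F_k^{(0)}=\sum_{l\ge k}u_{kl}F_l^{(-1)},\qquad u_{kl}=C_{k-1,l-1}(\beta+1).\tag{B.2}$$

Next exchange the exponents, so that $\mathbf b=(\beta+1,\alpha)$. For $\mathbf m=(k-1,N-k)$ the function $H_{\mathbf m}(s)$ is then $H_k(-s)$. Substituting $s\to e^{-i\pi}s$ in (A.3) shows that the corresponding function $\tilde F$ satisfies
$$\tilde F^{(\nu)}_{\mathbf m}(e^{i\pi}x)=e^{(N-1)x-i\pi\gamma_k}F_k^{(\nu+1)}(x),\qquad\nu=-1,0.$$
The same comparison of coefficients now gives, on $\Sigma_1\cap\Sigma_0$,
$$F_k^{(1)}=\sum_{l\le k}d_{kl}F_l^{(0)},\qquad d_{kl}=e^{i\pi(\gamma_k-\gamma_l)}C_{N-k,N-l}(\alpha).\tag{B.3}$$
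Also, directly from (A.3),
$$F_k^{(1)}(e^{-2\pi i}x)=e^{2\pi i\gamma_k}F_k^{(-1)}(x).\tag{B.4}$$

Draw an arrow $k\to l$, for $k\ne l$, whenever $u_{kl}\ne0$ or $d_{kl}\ne0$. By (B.1),
$$\begin{aligned}k\to k+1&\iff\sin\pi\theta k\;\sin\pi\theta(k+1)\ne0,\\k+1\to k&\iff\sin\pi\theta(N-k)\;\sin\pi\theta(M-k)\ne0.\end{aligned}\tag{B.5}$$
Call a set of indices *closed* if no arrow leaves it. Lemma 2 has two consequences.

**(P1)** The set $\{1,\dots,L\}$ is closed.

**(P2)** Let $k<L$. If the arrow $k\to k+1$ is absent, no arrow within $\{1,\dots,L\}$ crosses the cut between $k$ and $k+1$ upwards. If $k+1\to k$ is absent, none crosses it downwards.

## Appendix C. Proof of theorem 1

If $\theta\in\mathbb Z$, the theorem follows from (7). Assume therefore $\theta\notin\mathbb Z$. By (3) we may work with $I$ in place of $R_1$.

Call a function *tempered* on $\Sigma_\nu$ if it is holomorphic there for large $|x|$ and grows at most like a power of $|x|$ in each closed subsector.

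**Lemma 3.** *If $f_1,\dots,f_N$ are tempered on $\Sigma_\nu$ and $\sum_ke^{-kx}f_k=0$, then every $f_k$ vanishes.*

*Proof.* Suppose not, and let $k$ be the least index with $f_k\ne0$. The sector $\Sigma_\nu$ contains a closed sector of opening $5\pi/4$ with one edge lying over the positive real axis. Translate this sector along its bisector to a distant vertex $x_0$.

For large $d$, the function $x^{-d}f_k$ is bounded on the translated sector. By the assumed relation it decays exponentially along the edge parallel to the positive axis. In the variable $\xi=(x-x_0)^{4/5}$ it becomes a bounded holomorphic function $f$ on a half-plane, continuous up to the boundary, with
$$\int_{\text{boundary}}\frac{\ln|f|}{1+|\xi|^2}\,|d\xi|=-\infty.$$
Such a function vanishes identically [18], a contradiction. ∎

In particular, the $F_k^{(0)}$ are linearly independent.

**Lemma 4.**

(i) *If $X$ is closed, the $F_k^{(0)}$ with $k\in X$ form a basis of solutions of a monic linear differential operator with rational coefficients.*

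(ii) *Let $\mathcal D$ be a linear differential operator with algebraic coefficients. If $\mathcal D$ annihilates a linear combination of the $F_k^{(0)}$, it annihilates each one that occurs. Moreover, the set $\{k:\mathcal DF_k^{(0)}=0\}$ is closed.*

*Proof.* (i) Choose any $|X|$ orders of differentiation. Let $W^{(\nu)}$ be the determinant of these derivatives of the $F_k^{(\nu)}$, $k\in X$.

Since $X$ is closed, (B.2) and (B.3) restrict to triangular substitutions with unit diagonal. The three determinants therefore continue one another and define a single function $W$. By (B.4),
$$W(x)\prod_{k\in X}x^{\gamma_k}e^{(k-1)x}$$
is single-valued on $\mathbb C\setminus\{0\}$. It has power growth at $0$ and $\infty$, so it is a Laurent polynomial. By Cramer's rule, the coefficients of the required operator are quotients of such determinants by the non-zero Wronskian. They are therefore rational.

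(ii) Algebraic functions have convergent Puiseux expansions at infinity. Hence $e^{(k-1)x}\mathcal DF_k^{(\nu)}$ is tempered on $\Sigma_\nu$, and Lemma 3 proves the first assertion for each $\nu$.

Let $X_\nu=\{k:\mathcal DF_k^{(\nu)}=0\}$. Apply the first assertion to (B.2), (B.3) and their inverses, all of which have unit diagonal. This gives $X_{-1}=X_0=X_1$. It also shows that $l\in X_0$ whenever $k\in X_0$ and $k\to l$. ∎

*Proof of (a).* By (4), $I$ involves exactly $F_1^{(0)},\dots,F_L^{(0)}$. By (P1) and Lemma 4(i), it is annihilated by an operator $\mathcal D_L$ of order $L$ with rational coefficients. By Lemma 4(ii), any operator with algebraic coefficients that annihilates $I$ has $L$ independent solutions. Its order is therefore at least $L$.

*Proof of (b).* For $1\le k<L$, the arrow $k\to k+1$ is absent exactly when $k=q-1$. By (B.5), condition (6) thus says that no pair $k,k+1$ in $\{1,\dots,L\}$ is joined by arrows in both directions.

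Suppose (6) holds. A directed cycle would cross some cut in both directions, so by (P2) there is none in $\{1,\dots,L\}$. Hence there are closed sets $X_1\subset\dots\subset X_L=\{1,\dots,L\}$ with $|X_j|=j$. Lemma 4(i) gives operators $\mathcal D_j$ with rational coefficients and nested solution spaces, so each is a right factor of the next. Thus $\mathcal D_L$ is a product of first-order operators with rational coefficients, and all its solutions are Liouvillian.

Conversely, suppose $I$ is Liouvillian. We use the following classical result [16, section 1.5]. If a linear operator with algebraic coefficients has a non-zero Liouvillian solution, then it has a non-zero solution $y$ with $y'/y$ algebraic. It therefore has a first-order right factor with algebraic coefficients.

Suppose $\mathcal D_L=\mathcal E\,\mathcal D_j$, where both factors have algebraic coefficients and $\mathcal D_j$ has order $j<L$. We start from $\mathcal D_0=1$. By (a), $\mathcal D_jI\ne0$, and this function is a Liouvillian solution of $\mathcal E$. Splitting a first-order right factor off $\mathcal E$ produces $\mathcal D_{j+1}$. So $\mathcal D_L$ has nested right factors of every order.

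By Lemma 4(ii), their solution spaces correspond to a chain of closed sets of sizes $1,\dots,L$. For each $k<L$, some member of this chain contains exactly one of $k$ and $k+1$. These two indices therefore cannot be joined in both directions, and (6) holds. ∎

## Appendix D. Proof of theorem 2

Here $q=2$ and $I=F_1^{(0)}+2F_2^{(0)}$.

The function $H_1$ is a polynomial. So the three $F_1^{(\nu)}$ are restrictions of one function $F_1$, equal to $x^{-\gamma_1}$ times a polynomial in $1/x$. Comparison with (7) gives
$$x^{D-1}F_1(x)=S_N(\alpha)\,x^{\alpha-1}p(x).$$

By (P1) and (B.2), $F_2^{(0)}$ and $F_2^{(-1)}$ define one function $F_2$ on $|\arg x|<3\pi/2$. From (5),
$$\gamma_2-\gamma_1=1-\alpha-\beta(N-3).$$
The sum in (B.1) alternates, so $C_{N-2,N-1}(\alpha)=2i\epsilon\sin\pi\alpha$ and $d_{21}=\epsilon(1-e^{-2\pi i\alpha})$. On $\Sigma_0\cap\Sigma_1$, equations (B.3) and (B.4) give
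$$e^{2\pi i\gamma_2}F_2(e^{2\pi i}x)=F_2(x)+\epsilon(1-e^{-2\pi i\alpha})F_1(x).$$

Let $Q(x)=\Gamma(\alpha,x)/\Gamma(\alpha)$. Since $x^{-\alpha}(1-Q)$ is entire,
$$e^{2\pi i\gamma_2}(F_1Q)(e^{2\pi i}x)=(F_1Q)(x)-(1-e^{-2\pi i\alpha})F_1(x).$$
Put $J=F_2+\epsilon F_1Q$. The last two equations show that $x^{\gamma_2}e^xJ$ is single-valued. It has power growth at $0$ and $\infty$, because $e^xQ=O(|x|^{\alpha-1})$ for large $|x|$ with $|\arg x|\le\pi$. It is therefore a Laurent polynomial.

We now have
$$I=F_1(1-2\epsilon Q)+2J,\tag{D.1}$$
and $D-\gamma_2-2\alpha$ is an integer. This proves (8) with a Laurent polynomial $\tilde p$.

It remains to exclude a pole of $\tilde p$ at $0$. The product $\prod_j|x-y_j|^\beta$ equals $(-1)^{N-1}\prod_j(x-y_j)^\beta$ unless $y_1<x$. Hence, as $x\downarrow0$,
$$x^{1-\alpha}e^xR_1(x)=(1-2\epsilon)\,p(x)+O(x^\alpha).$$
Since also $Q=1+O(x^\alpha)$, equation (8) shows that $\tilde p$ is bounded at $0$. ∎

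## Appendix E. Proofs of theorems 3 and 4

In (A.1) take $n=N-r$, $b_0=\alpha$ and $b_1=\dots=b_r=\beta+1$. Write
$$I(x;1)=\int_0^\infty e^{-xt}g(t;\mathbf c)\,dt,$$
where $g$ is the integral of the weight over the slice $\sum z_j=t$. Rescaling this slice to the unit simplex shows that $g$ is continuous for $t>0$.

With $k_h=m_h+1$, the coefficient in (A.4) is $a_{\mathbf m}=\prod_{h=1}^ra_{k_h}$. It is non-zero exactly when all $k_h\le q$. We also have
$$a_k=e^{i\varphi_k}\prod_{l=1}^{k-1}2\sin\pi\theta l.\tag{E.1}$$

**Inversion.** The function $e^{-t}g$ is integrable, so Fourier inversion with Abel summation gives, for $t>0$,
$$g(t;\mathbf c)=\lim_{\delta\downarrow0}\frac1\pi\operatorname{Re}\int_0^\infty e^{(1-iy)t-\delta y}\,I(1-iy;1)\,dy.$$
Insert (A.4), using $\phi=\pi/4$ in (A.3). The double integrals converge absolutely. Integrating over $y$ and letting $\delta\downarrow0$ gives
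$$g(t;\mathbf c)=2\operatorname{Re}\sum_{\mathbf m:\,a_{\mathbf m}\ne0}a_{\mathbf m}\,G_{\mathbf m}(t-\mathbf m\cdot\mathbf c),\tag{E.2}$$
$$G_{\mathbf m}(u)=\frac1{2\pi i}\int_0^{e^{i\pi/4}\infty}\frac{e^{u-s}s^{\gamma_{\mathbf m}-1}H_{\mathbf m}(s)}{u-s}\,ds.$$
This holds whenever none of the arguments in (E.2) is zero.

Along the ray of integration, the bases in $K_{\mathbf m}$ keep a positive distance from $(-\infty,0]$. They still do so after a small complex change of $\mathbf c$. Hence $G_{\mathbf m}$ is jointly holomorphic in $(u,\mathbf c)$ near every real point with $u\ne0$. It follows that $g$ is real analytic off the hyperplanes $t=\mathbf m\cdot\mathbf c$ with $a_{\mathbf m}\ne0$.

**Local form.** Suppose $\mathbf m\cdot\mathbf c>0$, so that $\gamma=\gamma_{\mathbf m}>1$. Work in a small slit disc $-7\pi/4<\arg u<\pi/4$. By the Plemelj formula, the value of $G_{\mathbf m}$ at $\arg u=\pi/4$ exceeds its value at $\arg u=-7\pi/4$ by $u^{\gamma-1}H_{\mathbf m}(u)$. The product $E_\gamma H_{\mathbf m}$ has the same jump, where
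$$E_\gamma(u)=\frac{u^{\gamma-1}}{1-e^{-2\pi i\gamma}}\quad(\gamma\notin\mathbb Z),\qquad E_\gamma(u)=\frac{u^{\gamma-1}\ln u}{2\pi i}\quad(\gamma\in\mathbb Z).$$

The function $G_{\mathbf m}$ is bounded near $0$. Indeed, a slight rotation of the ray away from $u$ gives $|u-s|\ge\mathrm{const}\cdot|s|$, and $\gamma>1$. So $G_{\mathbf m}-E_\gamma H_{\mathbf m}$ extends holomorphically to $u=0$, jointly with $\mathbf c$.

For real $u$ we have $\arg u=0$ or $-\pi$, and direct evaluation gives
$$2\operatorname{Re}\big[e^{i\varphi}E_\gamma(u)\big]=\begin{cases}\Phi_{\gamma,\varphi}(u),&\gamma\notin\mathbb Z,\\\Phi_{\gamma,\varphi}(u)-u^{\gamma-1}\cos\varphi,&\gamma\in\mathbb Z.\end{cases}$$
Write $a_{\mathbf m}=a\,e^{i\varphi}$ with $a$ real and non-zero. Up to an analytic function, the term $\mathbf m$ of (E.2) then equals
$$a\,H_{\mathbf m}(u)\,\Phi_{\gamma,\varphi}(u).\tag{E.3}$$

**Theorem 3.** Take $\mathbf c=(0,1)$ and $t=1/\lambda-1$, so that the $k$th term has $u=1/\lambda-k$. Equations (10), (A.2), (E.1) and (E.3) give (12) and (13). The value (13) is non-zero for $k\le L$.

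**Theorem 4.** Take $\mathbf c=(0,\lambda_1,\dots,\lambda_r)$. By (9),
$$\mathcal R_r=\frac{\Gamma(D)}{S_N(\alpha)}\,\Delta(\lambda)^\beta\prod_{h=1}^r\lambda_h^{\alpha-1}\;g\Big(1-\sum_h\lambda_h;\mathbf c\Big).$$
The arguments in (E.2) are now $u=1-\sum_hk_h\lambda_h$, which proves analyticity off (14).

At a point lying on exactly one of these hyperplanes, (E.3) and (A.2) show that $\mathcal R_r$ is not $C^\infty$. Distinct hyperplanes meet in codimension at least two, so such points are dense in their union. This proves the remaining assertion. ∎

## Appendix F. Proof of theorem 5

Let $\beta$ be an integer. For $N=2$ the density is read off from (9), so assume $N\ge3$. Then $\gamma_1>\alpha$.

By (7) for even $\beta$, and by (D.1) for odd $\beta$, $I$ is a finite linear combination of terms
$$x^{-\mu},\qquad x^{-\mu}\Gamma(\alpha,x),\qquad x^{-\mu'}e^{-x},$$
with $\mu\ge\gamma_1$. Here $\mu'>0$, because $e^xJ\to0$ as $x\to+\infty$. Up to constant factors, the inverse Laplace transforms of these terms are
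$$t^{\mu-1},\qquad\Theta(t-1)\,t^{\mu-1}\int_{1/t}^1v^{\alpha-1}(1-v)^{\mu-\alpha-1}dv,\qquad\Theta(t-1)(t-1)^{\mu'-1}.$$
By (10), $\mathcal R_1$ has a closed form.

Now let $\beta$ be a non-integer and $N=3$. In the integral for $g(t)$ put $z_1+z_2=t$ and $z_2-z_1=t\sqrt v$. Then
$$4z_1z_2=t^2(1-v),\qquad4(1-z_1)(1-z_2)=(2-t)^2-t^2v.$$
For $1/2<\lambda<1$, Euler's integral gives
$$\mathcal R_1(\lambda)\propto\lambda^{\alpha-1}(1-\lambda)^{2\alpha+\beta-1}(3\lambda-1)^{2\beta}\;{}_2F_1\Big(a,b;c;\Big(\frac{1-\lambda}{3\lambda-1}\Big)^2\Big),$$
with $a=-\beta$, $b=\theta+\frac12$ and $c=\theta(M-1)+\frac12$.

We use the following consequence of the Schwarz-Kimura classification [19]. Suppose none of $a$, $b$, $c-a$, $c-b$ is an integer. Then the hypergeometric equation can have a non-zero Liouvillian solution only in two situations: two of the numbers $1-c$, $c-a-b$, $b-a$ lie in $\frac12+\mathbb Z$, or all three are rational non-integers. In our case these three numbers are
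$$\tfrac12-\theta(M-1),\qquad\theta M,\qquad3\theta+\tfrac12.$$

If $\beta$ is irrational and $M=3$, all seven numbers are irrational, so neither situation occurs.

If $\beta$ is rational and $M=q\ge3$, each of $a$, $b$, $c-a$, $c-b$ is congruent modulo 1 to $-\beta$ or to $\theta+\frac12$. None is therefore an integer. Further, $\theta M$ is an integer and $\frac12-\theta(M-1)\notin\frac12+\mathbb Z$. Again neither situation occurs.

The Liouvillian property is unaffected by the prefactor and by the algebraic change of variable. Hence $\mathcal R_1$ has no closed form in these cases. ∎
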